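# On center-optimal mechanisms for multi-center allocation problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-center allocation problems with strict preferences, where each center has as many objects as members and ranks only its own members. A deterministic mechanism is *admissible* if it satisfies *strategy-proofness*, *pair efficiency*, *internal fairness*, and the *center lower bound*. We ask whether a center has an *optimal* admissible mechanism: one that is best at every profile for its first member, best subject to that for its second member, and so on.

With two centers, each center has exactly one optimal mechanism, a serial dictatorship whose order depends on the reports (Theorem 1). With three or more centers, a center has an optimal mechanism if and only if every other center has a single member, and that mechanism is then top trading cycles (TTC) (Theorem 2).

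Cheng and Feng (2025, Theorem 3) state that TTC is the only admissible mechanism. We show that this holds only when there is one center or all centers have one member. Indeed, with at least two centers, relaxing *queuewise rationality* by one rank for one agent already destroys uniqueness (Theorem 3). Adding non-bossiness within centers restores it (Theorem 4).

## 1 Introduction

In the multi-center model of Ekici (2024b), several centers pool their members and their objects. The centers may be transplant programs pooling patients and organs, or departments pooling workers and positions. Each center ranks its own members, and no ranking compares members of different centers.

A center that joins such a pool can ask for two things. First, its ranking should be respected, so that no member envies a colleague with lower priority. Second, no member should receive an object that he finds worse than all of the center's own objects. Cheng and Feng (2025) call these requirements *internal fairness* and the *center lower bound*. Their Theorem 3, whose proof is omitted, states that the two requirements, together with strategy-proofness and pair efficiency, single out the top trading cycles mechanism (TTC).

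If that were so, centers that agreed on these principles would have nothing left to negotiate. We show that there is in general a choice to be made, and we ask: **does each center have a best mechanism among those that obey these principles?**

### 1.1 Overview of the paper

Call a mechanism *admissible* if it has the four properties above. We compare admissible mechanisms for a center by consulting its members in order of priority.

Suppose first that there are two centers, $A$ and $B$. Line up the members of $B$, and insert the members of $A$, as a block, into this queue. Use the earliest position at which serial dictatorship leaves only objects of $B$ to the agents behind the block. The position depends on the reports, yet the mechanism is strategy-proof. It is admissible, Pareto efficient, and the unique optimal mechanism for $B$ (Theorem 1).

With three or more centers, optimal mechanisms usually do not exist. A center has one exactly when every other center has a single member, in which case it is TTC (Theorem 2). In all other cases, no admissible mechanism is best even for the center's first member.

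We then ask what protection the four properties give to individuals. *Queuewise rationality* promises the $q$-th member of a center an object at least as good as his $q$-th best object of that center. With at least two centers, no weaker promise of this form characterizes TTC, even with internal fairness and Pareto efficiency (Theorem 3). The loss can be large: if some other center has at least $m-1$ members, the first member of a center of size $m$ can receive his worst object of that center (Proposition 2). Finally, uniqueness returns if no agent can change a colleague's allotment without changing his own (Theorem 4).

### Organization

Section 2 discusses earlier work and Section 3 sets out the model. Section 4 answers the question of optimality. Section 5 treats individual guarantees and gives the corrected characterization. Section 6 concludes. Appendix A proves the lemmas and propositions, and Appendix B shows that the properties in Theorem 4 are independent.

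## 2 Related literature

The closest work is Cheng and Feng (2025). We disprove and repair their Theorem 3; their other theorems are not at issue. They adapt the center lower bound from Chen and Feng (2025). Ekici (2024b) characterizes TTC by strategy-proofness, pair efficiency, and queuewise rationality, and our Theorem 3 shows that his participation condition is tight. We cite these last two papers through Cheng and Feng's account.

### Characterizations of TTC

For the housing markets of Shapley and Scarf (1974), Ma (1994) characterizes TTC by strategy-proofness, individual rationality, and Pareto efficiency. Ekici (2024a) and Ekici and Sethuraman (2024) weaken the last property to pair efficiency. Our Lemma 2 is the cycle-shortening argument of this literature, in the form used by Cheng and Feng. With one center, internal fairness is the weak fairness of Svensson (1994). Pápai (2000) and Pycia and Ünver (2017) describe efficient and strategy-proof mechanisms that are non-bossy in the sense of Satterthwaite and Sonnenschein (1981). The admissible mechanisms other than TTC are bossy, so they lie outside those classes.

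### Queues that depend on reports

In Abdulkadiroğlu and Sönmez (1999), a tenant whose house is requested takes the requester's turn. When $B$ has one member, our two-center mechanism instead moves that tenant ahead of everyone and restarts the queue. Kitahara and Uno (2025) also let tentative choices determine the order of a serial dictatorship, in a model where no one may keep his endowment. Anno and Takahashi (2023) study fixed completions of institution-specific priorities.

The question of a best mechanism for one side goes back to Gale and Shapley (1962). Our two-center construction was guided by matching with contracts (Hatfield and Milgrom, 2005; Sönmez and Switzer, 2013), although the proofs do not use that theory.

## 3 Model

### 3.1 Multi-center allocation problems

Let $C$ be a finite set of *centers*. Center $c$ has a set of members $N_c$, a set of objects $O_c$ with $|O_c|=|N_c|\ge 1$, and a strict priority $\succ_c$ over $N_c$. These sets partition the agents $N$ and the objects $O$. Let $n=|N|$.

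Agent $i$ belongs to center $c(i)$ and holds position $r_i$ in its priority, with $r_i=1$ at the top. The members of $c(i)$ above him are his *seniors*, and those below him are his *juniors*.

Each agent $i$ has a strict preference $R_i$ over $O$, with strict part $P_i$. All such preferences are allowed. We write $R_i: a,b,O_c,\ldots$ for a preference that ranks $a$ first, $b$ second, and the other objects of $O_c$ next. A preference of $i$ is *domestic* if it ranks the objects of $O_{c(i)}$ above all others.

An *allocation* is a bijection $x:N\to O$. Agent $i$ *envies* $j$ at $x$ if $x_j\,P_i\,x_i$.

### 3.2 Mechanisms and their properties

A *mechanism* $f$ assigns an allocation $f(R)$ to each profile $R$. It is *Pareto efficient* if $f(R)$ is never Pareto dominated at $R$. The following properties are required at every profile.

**Strategy-proofness.** For each $i$ and $R_i'$, $f_i(R)\,R_i\,f_i(R_i',R_{-i})$.

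**Pair efficiency.** No two agents envy each other.

**Internal fairness.** No agent envies one of his juniors.

**Weak internal fairness.** No agent envies a junior who receives an object of their own center.

We say that $f$ *guarantees $i$ rank $\ell$* if, at every $R$, agent $i$ finds $f_i(R)$ at least as good as his $\ell$-th best object in $O_{c(i)}$.

**Queuewise rationality.** Each agent $i$ is guaranteed rank $r_i$.

**Center lower bound.** Each agent $i$ is guaranteed rank $|N_{c(i)}|$.

Under the center lower bound, an agent with a domestic preference receives an object of his own center.

A mechanism is **admissible** if it satisfies strategy-proofness, pair efficiency, internal fairness, and the center lower bound.

**Optimality.** An admissible mechanism $f$ is *optimal for center $B$* if the following holds for each admissible $g$ and each $i\in N_B$. If $g$ and $f$ agree on the allotments of all seniors of $i$ at all profiles, then $f_i(R)\,R_i\,g_i(R)$ for every $R$.

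For the first member of $B$ the condition on seniors is empty. He must therefore find $f$ at least as good as every admissible mechanism, at every profile.

### 3.3 Serial dictatorship and top trading cycles

In a *serial dictatorship*, agents take their best remaining objects in a given order. If some members of a center share a given set of objects and none envies a junior, they receive the outcome of serial dictatorship on that set in priority order.

For an ordered list of agents $I$ and a set $S$ of at least $|I|$ objects, let $\lambda_I(S)$ be the set left over after the agents in $I$ choose from $S$. The next fact is standard.

**Lemma 1.** *If $S'\subseteq S$ and $|S'|\ge |I|$, then $\lambda_I(S')\subseteq\lambda_I(S)$.*

> **Top trading cycles algorithm.** The *head* of a center is its remaining member with the highest priority. Each remaining agent points to his best remaining object, and each remaining object points to the head of its center. *Execute* a cycle: give its agents the objects they point to, and remove them with these objects. Repeat until no one remains.

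Only heads belong to cycles, and each center always has equally many remaining members and objects. A head receives an object at least as good as every remaining object of his center.

Distinct cycles are disjoint, and a cycle persists until it is executed. Hence the order of execution does not matter (see Carroll, 2014). For the same reason, executing cycles that avoid a given set of agents for as long as possible leads to a unique remaining market.

TTC is strategy-proof, Pareto efficient, and non-bossy (Pápai, 2000). It is also queuewise rational (Ekici, 2024b) and internally fair (Cheng and Feng, 2025, Proposition 1). So TTC is admissible.

We need one more tool. Fix $R$ and an order $\mathcal C_1,\mathcal C_2,\ldots$ in which TTC can execute its cycles at $R$. Let $\omega_i$ be the object that points to $i$ in his cycle. Let $\mathcal R_\ell$ be the set of profiles that agree with $R$ for the agents in $\mathcal C_1,\ldots,\mathcal C_\ell$, so that $\mathcal R_0$ contains all profiles. A mechanism *follows TTC up to $\ell$* if, at every profile in $\mathcal R_\ell$, it gives these agents their allotments at $TTC(R)$.

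**Lemma 2.** *Let $f$ be strategy-proof and pair efficient, and let it follow TTC up to $\ell-1$. Suppose that $f_i(R')\,R_i'\,\omega_i$ for each $i$ in $\mathcal C_\ell$ and each $R'\in\mathcal R_{\ell-1}$. Then $f$ follows TTC up to $\ell$.*

## 4 Main results

### 4.1 Two centers

Let $C=\{A,B\}$, with $N_A=\{1,\ldots,m\}$ and $N_B=\{z_1,\ldots,z_k\}$, both listed in priority order.

> **The $B$-first mechanism $F^B$.** For $t=0,\ldots,k$, let $x^t$ be the outcome of serial dictatorship with the order
> $$z_1,\ldots,z_t,\quad 1,\ldots,m,\quad z_{t+1},\ldots,z_k.$$
> Let $\Lambda_t$ be the set of objects that $z_{t+1},\ldots,z_k$ receive at $x^t$. Let $\tau$ be the smallest $t$ with $\Lambda_t\subseteq O_B$. Set $F^B(R)=x^\tau$.

Since $\Lambda_k=\emptyset$, the index $\tau$ exists. In words, members of $B$ keep choosing until the members of $A$, if allowed to choose, would use up all remaining objects of $A$.

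**Example 1.** Let $N_A=\{1,2\}$, $O_A=\{a,b\}$, $N_B=\{z\}$, and $O_B=\{d\}$. Let
$$R_1:a,b,d;\qquad R_2:d,b,a;\qquad R_z:a,d,b.$$
Under TTC, agent 1 takes $a$, then $z$ keeps $d$, and agent 2 receives $b$. At $x^0$, however, agents 1 and 2 take $a$ and $d$, so $\Lambda_0=\{b\}\not\subseteq O_B$. Hence $F^B$ lets $z$ choose first, and agents $1,2,z$ receive $b,d,a$. ◇

**Theorem 1.** *Let $C=\{A,B\}$. Then $F^B$ is **admissible** and **Pareto efficient**, and it is the unique mechanism that is **optimal for $B$**.*

Together with Example 1, this disproves Theorem 3 of Cheng and Feng (2025). The proof also shows that $F^B$ remains optimal when its rivals need not be pair efficient.

#### 4.1.1 Proof of Theorem 1

Each $x^t$ comes from a serial dictatorship that respects both priorities. So $F^B$ is Pareto efficient and internally fair.

For $j\in N_A$, let $M_j^t$ be the set from which $j$ chooses at $x^t$. It does not depend on $R_j$. By Lemma 1 and counting, each of $M_j^t$ and $\Lambda_t$ is obtained from its value at $t-1$ by deleting exactly one object.

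**Claim 1.** *$F^B$ satisfies the center lower bound.*

*Proof.* A member of $B$ who chooses before the block $A$ has an object of $O_B$ available, since fewer than $k$ objects are gone. A member who chooses after the block receives an object of $\Lambda_\tau\subseteq O_B$.

If $\tau=0$, then $\Lambda_0=O_B$ and the members of $A$ receive $O_A$. If $\tau>0$, then $\Lambda_{\tau-1}=\Lambda_\tau\cup\{a\}$ for some $a\in O_A$. Fix $j\in N_A$. We have $a\in M_j^{\tau-1}$ and $x_j^{\tau-1}\,P_j\,a$. If $a\in M_j^\tau$, then $x_j^\tau\,R_j\,a$. Otherwise $M_j^\tau=M_j^{\tau-1}\setminus\{a\}$, so $x_j^\tau=x_j^{\tau-1}\,P_j\,a$. ∎

**Claim 2.** *$F^B$ is strategy-proof.*

*Proof.* Consider $z_s$. The sets $\Lambda_0,\ldots,\Lambda_{s-1}$ do not depend on his report. So he cannot affect whether $\tau<s$, nor the value of $\tau$ in that case. Either way, he chooses from a set that does not depend on his report.

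Now consider $j\in N_A$, and let $J$ be the list of his juniors. Suppose that some report leads to the index $s$ and gives him $o\in M_j^s$. The stopping rule at that report says that
$$\lambda_J(M_j^s\setminus\{o\})\subseteq O_B. \tag{1}$$
Let $x^t$, $\Lambda_t$ and $\tau$ refer to the truthful profile. If $o\in M_j^\tau$, then $x_j^\tau\,R_j\,o$. Otherwise there is $u$ with $s<u\le\tau$ and $M_j^u=M_j^{u-1}\setminus\{o\}$. Since $M_j^u\subseteq M_j^s\setminus\{o\}$, Lemma 1 and (1) give
$$\Lambda_u=\lambda_J(M_j^u\setminus\{x_j^u\})\subseteq O_B.$$
Hence $u=\tau$.

If $x_j^{\tau-1}=o$, then Lemma 1 and (1) also give $\Lambda_{\tau-1}=\lambda_J(M_j^{\tau-1}\setminus\{o\})\subseteq O_B$, contrary to the definition of $\tau$. So $x_j^{\tau-1}\neq o$. This object is then still available in $M_j^\tau$, and $x_j^\tau=x_j^{\tau-1}\,P_j\,o$. ∎

Thus $F^B$ is admissible. For optimality, let $g$ satisfy strategy-proofness, internal fairness, and the center lower bound. Suppose that $g$ agrees with $F^B$ for $z_1,\ldots,z_t$ at all profiles, where $0\le t<k$.

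**Claim 3.** *If $\tau\le t$ at $R$, then $g(R)=F^B(R)$.*

*Proof.* Write $x=x^\tau$ and $\Lambda=\Lambda_\tau$. For $T\subseteq N_A$, obtain $R^T$ from $R$ by letting each member of $T$ move $\Lambda$ to the bottom of his preference, keeping the order of the other objects.

For $s\le\tau$ we have $\Lambda\subseteq\Lambda_s$, so no member of $A$ chooses from $\Lambda$ at $x^s$. Hence $x^0,\ldots,x^\tau$ are the same at $R^T$ as at $R$, and $F^B(R^T)=x$.

We show that $g(R^T)=x$ by downward induction on $|T|$. A member of $T$ receives no object of $\Lambda$, by the center lower bound and because $\Lambda\subseteq O_B$. A member $j\in N_A\setminus T$ can obtain $x_j$ by joining $T$, by the induction hypothesis. He prefers $x_j$ to every object of $\Lambda$. So by strategy-proofness he receives no object of $\Lambda$ either.

Since $\tau\le t$, the agents $z_1,\ldots,z_\tau$ receive their allotments at $x$. Therefore the members of $A$ share $\{x_j:j\in N_A\}$, and the other members of $B$ share $\Lambda$. Internal fairness now gives $g(R^T)=x$. Taking $T=\emptyset$ proves the claim. ∎

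If instead $\tau>t$ at $R$, then $F^B$ gives $z_{t+1}$ his best object among those not assigned to his seniors. In both cases he finds $F^B(R)$ at least as good as $g(R)$. So $F^B$ is optimal for $B$.

Finally, let $g$ also be optimal for $B$. By induction along $\succ_B$, it agrees with $F^B$ on all of $N_B$. Internal fairness then forces agreement on $N_A$. This completes the proof of Theorem 1.

**Remark 1 (Why members are consulted in order).** There need not be an admissible mechanism that is best for all members of $B$ at once. Let $O_A=\{a,b\}$, $O_B=\{d,e\}$, and
$$R_1:a,b,\ldots;\qquad R_2:d,\ldots;\qquad R_{z_1}:a,e,\ldots;\qquad R_{z_2}:b,\ldots$$
Such a mechanism would have to be $F^B$. But $F^B$ gives $z_2$ the object $e$, while TTC gives him $b$. ◇

### 4.2 Any number of centers

**Theorem 2.** *A center $B$ has an **optimal** mechanism if and only if (i) there is exactly one other center, or (ii) every other center has a single member. In case (ii), TTC is the unique optimal mechanism for $B$.*

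To prove non-existence, we need an admissible mechanism other than TTC that works with any number of centers. Fix a center $A$, a member $p$ who is not its last, and the member $p'$ immediately below $p$.

> **The waiver mechanism $W^p$.**
>
> **Stage 1.** Execute TTC cycles that do not contain $p$ until none is left. Let $O'$ be the set of remaining objects. The only remaining cycle contains $p$, so $p$ is a head and the path of pointers from each $o\in O'$ reaches $O_A$. Let $\phi(o)$ be the first object of $O_A$ on this path, with $\phi(o)=o$ if $o\in O_A$.
>
> **Stage 2.** Let $a$ be the best object of $p$ in $O'$. Let $e$ be the best object of $p'$ in $O'\setminus\{a\}$. Call $R$ *triggering* if $\phi(e)=a$.
>
> If $R$ is not triggering, set $W^p(R)=TTC(R)$. If it is, set $W^p(R)=TTC(\hat R)$, where $\hat R$ is obtained by moving $a$ to the bottom of $R_p$ and $R_{p'}$.

Thus $p$ gives up an object of his own center when that object is the price of the trade that $p'$ wants.

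**Proposition 1.** *$W^p$ is **admissible** and **Pareto efficient**. It guarantees $p$ rank $r_p+1$, and it guarantees every other agent $i$ rank $r_i$.*

#### 4.2.1 Proof of Theorem 2

Theorem 1 covers case (i).

**Case (ii).** Let $g$ be admissible, and let it agree with TTC for all seniors of some $z\in N_B$. Fix $R$, and let $\mathcal C_1,\ldots,\mathcal C_L$ be the cycles executed before that of $z$. We show by induction that $g$ follows TTC up to $L$.

Consider an agent $i$ in $\mathcal C_\ell$, with $\ell\le L$, and a profile in $\mathcal R_{\ell-1}$. If $i\notin N_B$, then $\omega_i$ is the only object of his center, and the center lower bound gives him at least $\omega_i$. If $i\in N_B$, he is a senior of $z$ and receives his TTC allotment. At this profile TTC can begin with $\mathcal C_1,\ldots,\mathcal C_{\ell-1}$, after which $i$ is a head and $\omega_i$ remains. So he again receives at least $\omega_i$, and Lemma 2 applies.

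Thus $g(R)$ executes $\mathcal C_1,\ldots,\mathcal C_L$. TTC gives $z$ his best object among the rest, so TTC is optimal for $B$. Any other optimal mechanism agrees with TTC on $N_B$. The same induction then covers all cycles and shows that it is TTC.

**Non-existence.** Suppose that neither (i) nor (ii) holds. Then there are distinct centers $A,B,E$ with $|N_A|\ge2$. Let $p\succ_A p'$ be the last two members of $A$. Let $z$ and $y$ be the first members of $B$ and $E$. Choose distinct $a,b\in O_A$, and choose $d\in O_B$ and $e\in O_E$.

Give every agent outside $\{p,p',y,z\}$ a domestic preference. Let the seniors of $p$ rank first distinct objects of $O_A\setminus\{a,b\}$. Each object in this set is then the first choice of one of them, so internal fairness denies it to $p$ and $p'$. Let
$$R_{p'}:e,O_A,\ldots;\qquad R_z:b,O_B,\ldots$$
and consider three profiles.

| Profile | Preference of $p$ | Preference of $y$ |
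|---|---|---|
| $R^1$ | $a,d,O_A,\ldots$ | $a,O_E,\ldots$ |
| $R^2$ | $a,b,O_A,\ldots$ | $a,O_E,\ldots$ |
| $R^3$ | $a,b,O_A,\ldots$ | $a,d,O_E,\ldots$ |

Suppose that $f$ is optimal for $B$. Then $f$ gives $z$ his first choice $b$ whenever some admissible mechanism does.

The profile $R^1$ is triggering for $W^p$, since $\phi(e)=a$. So $W^p$ executes $p\to d\to z\to b\to p$, and hence $f_z(R^1)=b$. Some object of $O_B$ must then go to an agent outside $B$. The center lower bound leaves only one possibility, namely $f_p(R^1)=d$.

By strategy-proofness, $p$ does not receive $a$ at $R^2$. He therefore receives $b$. Internal fairness denies $a$ to $p'$, so $p'$ receives $e$. The other members of $E$ are domestic and take the rest of $O_E$. Thus $f_y(R^2)=a$, and strategy-proofness gives $f_y(R^3)=a$.

At $R^3$, TTC gives $a$ to $p$ and then executes
$$p'\to e\to y\to d\to z\to b\to p'.$$
Hence $f_z(R^3)=b$. So $f(R^3)$ assigns both $a$ and $b$ outside $A$. But $p$ and his seniors are $|N_A|-1$ agents with domestic preferences, and only $|N_A|-2$ objects of $O_A$ are left for them. This contradicts the center lower bound and completes the proof of Theorem 2.

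## 5 Relation to queuewise rationality

Queuewise rationality and the center lower bound are the two ends of a family of conditions. A *guarantee vector* is a vector of integers $\gamma$ with $r_i\le\gamma_i\le|N_{c(i)}|$ for each $i$. A mechanism *meets* $\gamma$ if it guarantees each agent $i$ rank $\gamma_i$. One might expect internal fairness to allow some relaxation of $\gamma=r$ in Ekici's characterization. It allows none.

**Theorem 3.** *Let $|C|\ge2$ and let $\gamma$ be a guarantee vector. TTC is the only mechanism that satisfies **strategy-proofness**, **pair efficiency**, and **internal fairness** and meets $\gamma$, if and only if $\gamma=r$. The same holds with **Pareto efficiency** in place of pair efficiency.*

*Proof.* The "if" part is due to Ekici (2024b), and it follows quickly from Lemma 2. Suppose that $f$ has these properties with $\gamma=r$ and follows TTC up to $\ell-1$. For $i$ in $\mathcal C_\ell$, the earlier cycles remove exactly $r_i-1$ objects of his center. If he ranks these first and $\omega_i$ next, he receives $\omega_i$. By strategy-proofness, the hypothesis of Lemma 2 holds.

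Conversely, let $\gamma_p>r_p$. Then $p$ is not the last member of his center $A$. By Proposition 1, $W^p$ has the required properties and meets $\gamma$. To see that it differs from TTC, let $p$ and his seniors rank first distinct objects of $O_A$, with $a$ the first choice of $p$. Let $p'$ rank first an object of another center, and let the first member of that center rank $a$ first. This profile is triggering. So TTC gives $a$ to $p$, while $W^p$ does not. ∎

With one center, internal fairness alone forces serial dictatorship, which is TTC. Taking $\gamma_i=|N_{c(i)}|$ in Theorem 3 settles the remaining cases.

**Corollary 1.** *TTC is the only admissible mechanism if and only if there is one center or every center has a single member.*

The waiver mechanism costs one agent one rank. Other admissible mechanisms cost much more.

**Proposition 2.** *Let $A$ and $B$ be distinct centers with $m$ and $k$ members, and let $i$ be the $q$-th member of $A$.*

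*(a) Every admissible mechanism guarantees $i$ rank $\min\{m,\,q+n-m\}$.*

*(b) Some admissible and Pareto efficient mechanism gives $i$, at some profile, his $\min\{m,\,q+k\}$-th best object in $O_A$.*

With two centers the bounds coincide, and the proof shows that $F^B$ attains them. So the mechanism that is optimal for $B$ gives every member of $A$ the weakest rank guarantee that admissibility permits.

### 5.1 An alternative characterization

Return to Example 1 and let $R_1:a,d,b$. If agent 2 reports $d,b,a$, then $F^B$ gives agents $1,2,z$ the objects $d,b,a$. If he reports $b,d,a$, it gives them $a,b,d$. Agent 2 thus changes his senior's allotment without changing his own. Ruling out such influence within centers is enough to recover TTC.

**Internal non-bossiness.** For each $R$, $i$, and $R_i'$, if $f_i(R_i',R_{-i})=f_i(R)$, then $f_j(R_i',R_{-i})=f_j(R)$ for each $j\in N_{c(i)}$.

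**Theorem 4.** *A mechanism satisfies **strategy-proofness**, **pair efficiency**, **weak internal fairness**, the **center lower bound**, and **internal non-bossiness**, if and only if it is TTC.*

#### 5.1.1 Proof of Theorem 4

TTC has the five properties. Let $f$ have them as well. Fix $R$, and suppose that $f$ follows TTC up to $\ell-1$.

Consider a center $c$ with a member in $\mathcal C_\ell$. Let $1,\ldots,m$ be its members who remain after $\mathcal C_1,\ldots,\mathcal C_{\ell-1}$, in priority order. Let $Q$ be its $m$ remaining objects. All profiles below lie in $\mathcal R_{\ell-1}$, so these agents never receive an object of $O_c\setminus Q$.

**Claim 4.** *If agents $1,\ldots,i$ rank first distinct objects of $Q$, then $i$ receives his first choice.*

*Proof.* Suppose not. Choose a counterexample profile at which as few as possible of $1,\ldots,m$ have non-domestic preferences. At that profile, choose the smallest $i$ for which the claim fails, and let $a$ be his first choice.

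Agents $1,\ldots,i-1$ receive their own first choices. Weak internal fairness denies $a$ to the juniors of $i$. So none of $1,\ldots,m$ receives $a$, and at least one of them receives an object outside $O_c$. Let $j\ge i$ be the first who does. By the center lower bound, his preference is not domestic. We change the profile in three steps.

1. If $j>i$, let $j$ move $a$ to the top of his preference. By strategy-proofness, he receives either $a$ or his old allotment. He cannot receive $a$, because $i$ ranks it first. By internal non-bossiness, no allotment in $c$ changes.

2. Let each of $1,\ldots,j-1$ in turn move his allotment, which lies in $Q\setminus\{a\}$, to the top. By strategy-proofness and internal non-bossiness, no allotment in $c$ changes.

3. Let $j$ switch to a domestic preference with $a$ first. He already ranked $a$ first without receiving it. By strategy-proofness, he still does not receive it.

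Now agents $1,\ldots,j$ rank first distinct objects of $Q$, and $j$ does not receive his first choice. Every domestic preference has stayed domestic, and that of $j$ has become domestic. This contradicts the choice of the profile. ∎

The member of $c$ in $\mathcal C_\ell$ is agent 1. By Claim 4, he receives $\omega_1$ whenever he ranks it first. By strategy-proofness, he receives at least $\omega_1$ throughout $\mathcal R_{\ell-1}$. Since $c$ was arbitrary, Lemma 2 shows that $f$ follows TTC up to $\ell$. By induction, $f(R)=TTC(R)$. This completes the proof of Theorem 4.

## 6 Conclusion

Internal fairness and the center lower bound keep a center's own affairs in order, but they generally do not fix the terms of trade between centers. Two centers each have a mechanism to argue for. Among three or more, a center usually has no best demand. A designer who wants TTC can impose queuewise rationality in full, or can forbid bossiness among colleagues. We close with two limits of our results.

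### 6.1 The notion of optimality

Our comparison for a member of $B$ is with mechanisms that treat his seniors identically at all profiles. A stronger notion would require the comparison whenever his seniors are treated identically at the profile in question. The non-existence part of Theorem 2 involves only the first member, so it applies to that notion too. We have not determined whether Theorem 1 does.

### 6.2 Guarantees with many centers

Proposition 2 gives the exact guarantee when there are two centers, or when some other center has at least $m-q$ members. For a large center facing many small ones, its two bounds can differ, and the exact guarantee remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Suppose that $I$ has one agent. If his best object in $S$ lies in $S'$, he takes it from both sets. Otherwise $\lambda_I(S')\subseteq S'\subseteq\lambda_I(S)$. The inclusion holds in both cases. For longer lists, apply this argument to each agent in turn. ∎

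### A.2 Proof of Lemma 2

Let $O'$ be the set of objects remaining after $\mathcal C_1,\ldots,\mathcal C_{\ell-1}$. Throughout $\mathcal R_{\ell-1}$, the agents of $\mathcal C_\ell$ receive objects in $O'$.

At a profile in $\mathcal R_{\ell-1}$, call distinct agents $i_1,\ldots,i_K$ of $\mathcal C_\ell$ a *ring* if the best object in $O'$ of each $i_h$ is $\omega_{i_{h+1}}$, with indices modulo $K$. It suffices to show that every agent in a ring receives this object. We use induction on $K$. The case $K=1$ follows from the hypothesis.

Let $K\ge2$, and put $u=\omega_{i_2}$ and $v=\omega_{i_1}$. Suppose, after relabeling, that $i_1$ does not receive $u$. Let him report $u,v,\ldots$ instead. By strategy-proofness he still does not receive $u$, so by hypothesis he receives $v$. Hence $i_K$ does not receive $v$.

Now let $i_K$ also change his report, to $v,u,\ldots$ By strategy-proofness he still does not receive $v$. If he ranked $u$ first, then $i_2,\ldots,i_K$ would be a shorter ring and he would receive $u$. So he receives $u$. By hypothesis, $i_1$ then receives $v$. These two agents envy each other, a contradiction. ∎

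### A.3 Proof of Proposition 1

The cycles of Stage 1 contain neither $p$ nor $p'$. So $O'$ and $\phi$ do not depend on their reports, and TTC can begin with Stage 1 at both $R$ and $\hat R$. Stage 1 removes exactly $r_p-1$ objects of $O_A$.

Let $\pi(o)$ be the path from $o\in O'$ to $\phi(o)$. Paths with different endpoints are disjoint. This gives the following observation.

> $(\ast)$ If $p$ points to $o$ after Stage 1, he forms a cycle with $\pi(o)$. Executing it leaves $\pi(o')$ intact whenever $\phi(o')\neq\phi(o)$. If $p'$ then points to such an $o'$, he forms a cycle with $\pi(o')$.

Let $w$ be the best object of $p$ in $O'\setminus\{a\}$. At a triggering profile, we have $a\in O_A$ and $p$ receives $w$. There are two cases.

- If $\phi(w)=a$, then $a$ leaves in the cycle of $p$.
- If $\phi(w)\ne a$, then by $(\ast)$ agent $p'$ receives $e$, and $a$ leaves in his cycle.

In both cases, $a$ goes to an agent outside $A$ who ranks it first in $O'$.

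For efficiency, fairness, and the guarantees, only triggering profiles need checking.

*Pareto efficiency.* A Pareto improvement at $R$ must preserve the allotments of Stage 1, by induction along its cycles. It must therefore leave $a$ with its recipient. Then it is also a Pareto improvement on $TTC(\hat R)$ at $\hat R$, which is impossible.

*Internal fairness.* No member of $A$ receives $a$. So envy within centers is the same at $R$ and at $\hat R$.

*Guarantees.* Agents other than $p$ and $p'$ have the same preferences at $R$ and $\hat R$, so queuewise rationality of TTC applies to them. In both cases above, $p$ and $p'$ each receive an object at least as good as every object of $(O'\cap O_A)\setminus\{a\}$. This set omits exactly $r_p$ objects of $O_A$. So both are guaranteed rank $r_p+1=r_{p'}$. The center lower bound follows.

*Strategy-proofness for $p$.* Let $t$ be the best object of $p'$ in $O'$. Suppose that the profile is triggering. If $a\ne t$, then $e=t$ and $a=\phi(t)$. If $a=t$, then $t\in O_A$ and again $a=\phi(t)$. So at most one choice of $a$ is triggering, and it is determined by the reports of the others. Agent $p$ receives his best object in $O'$ after deleting that object, if there is one.

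*Strategy-proofness for $p'$.* The objects $a$ and $w$ do not depend on his report. If $a\notin O_A$, no report is triggering and he faces TTC. So let $a\in O_A$. At a non-triggering report, $p$ takes $a$, and $p'$ receives $e$ by $(\ast)$.

If $\phi(w)\ne a$, he also receives $e$ at a triggering report. So he always receives his best object in $O'\setminus\{a\}$.

If $\phi(w)=a$, then by $(\ast)$ the allocation $TTC(\hat R)$ gives him $e$ at non-triggering reports as well. So he always receives $TTC_{p'}(\hat R)$. Since $a$ leaves in the cycle of $p$, this equals $TTC_{p'}(\hat R_p,R_{-p})$. He cannot gain, because TTC is strategy-proof.

*Strategy-proofness for $i\notin\{p,p'\}$.* Fix $R_{-i}$. Execute cycles containing neither $p$ nor $i$ until none is left, and let $O''$ be the set of remaining objects. This set does not depend on $R_i$, and $i$ always receives one of its objects.

If $i$ is not a head at this point, Stage 1 is complete. His report then affects neither the trigger nor the modification of $R_p$ and $R_{p'}$, so he faces TTC with fixed reports of the others.

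Suppose that $i$ is a head. Let $V$ be the set of objects in $O''$ whose paths reach $i$ without passing through $p$, and let $U=O''\setminus V$. Let $u$ be the best object in $O''$ according to the report of $i$. If $u\in V$, he receives $u$ in Stage 1, and TTC gives him $u$ whatever $p$ and $p'$ report. This settles the case $U=\emptyset$.

If $U\ne\emptyset$, then $p$ is a head and $i\notin N_A$. For every report with $u\in U$, Stage 1 ends with $O'=O''$. On $U$ the map $\phi$ does not depend on the report, and on $V$ it equals $\phi(u)$. Define $a$, $e$, $w$, and $\hat R$ with respect to $O''$. The first three do not depend on $R_i$.

Suppose that $a\notin O_A$ or $e\in U$. Then either all reports with $u\in U$ are triggering or none is. So $i$ always receives $TTC_i(\hat R)$ or always receives $TTC_i(R)$, and he cannot gain.

It remains to treat $a\in O_A$ and $e\in V$. A report with $u\in U$ is now triggering exactly when $\phi(u)=a$. If it is not triggering, $p$ takes $a$ and $p'$ forms a cycle with $\pi(e)$. This path passes through $i$, who receives $u$. There are two cases.

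- Suppose that $w\in V$, or that $w\in U$ and $\phi(w)\ne a$. At a triggering report, $i$ lies on the cycle of $p$ or on that of $p'$, respectively, and receives $u$. So he always receives his best object in $O''$.
- Suppose that $w\in U$ and $\phi(w)=a$. At a non-triggering report with $u\in U$, we have $\phi(e)\neq\phi(w)$. By $(\ast)$, $TTC(\hat R)$ also gives him $u$. So he always receives $TTC_i(\hat R)$.

In neither case can he gain. ∎

### A.4 Proof of Proposition 2

(a) By internal fairness, $i$ can envy only his $q-1$ seniors and the $n-m$ agents outside $A$. So he prefers at most $q+n-m-1$ objects to his allotment. Together with the center lower bound, this gives the claim.

(b) First let $C=\{A,B\}$. Write $O_A=\{a_1,\ldots,a_m\}$ and $\ell=\min\{m-q,k\}$. Let members $q+1,\ldots,q+\ell$ of $A$ rank $O_B$ at the top. Let every other agent rank $a_1,\ldots,a_m$ at the top, in this order.

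Consider $x^t$ for $t\le\ell$. Agents $z_1,\ldots,z_t$ take $a_1,\ldots,a_t$. The $\ell$ designated members of $A$ take objects of $O_B$. The other members take $a_{t+1},\ldots,a_{t+m-\ell}$ in order. So $\Lambda_t$ contains an object of $O_A$ exactly when $t<\ell$. Hence $\tau=\ell$, and $F^B$ gives $i$ the object $a_{q+\ell}$, as required.

With more centers, execute TTC cycles containing no member of $A$ or $B$ until none is left. If this removes all other agents, apply $F^B$ to the remaining market. Otherwise select $TTC(R)$.

Agents outside $A$ and $B$ always receive their TTC allotments. Members of $A$ and $B$ cannot affect which case occurs. So the mechanism is strategy-proof. Internal fairness and the center lower bound hold in both cases. It is Pareto efficient because any Pareto improvement must preserve the executed cycles. Finally, extend the profile above by giving all other agents domestic preferences. Then $F^B$ is applied, and $i$ receives $a_{q+\ell}$. ∎

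## Appendix B: Independence examples

Each mechanism below violates the named property of Theorem 4 and satisfies the other four.

**Example 2 (Strategy-proofness).** Take three centers with one member each, where agent $i$ has object $o_i$. At the profile
$$R_1:o_2,o_3,o_1;\qquad R_2:o_1,o_3,o_2;\qquad R_3:o_1,o_2,o_3,$$
adapted from Cheng and Feng (2025), select $(o_2,o_3,o_1)$. Use TTC elsewhere. Agent 2 gains by reporting $o_1,o_2,o_3$. ◇

**Example 3 (Pair efficiency).** With at least two centers, let each center allocate its own objects by serial dictatorship in priority order. ◇

**Example 4 (Weak internal fairness).** With some center of at least two members, run TTC with all priorities reversed. ◇

**Example 5 (Center lower bound).** With at least two centers, run serial dictatorship with a fixed order that respects every center's priority. ◇

**Example 6 (Internal non-bossiness).** Use $F^B$ in the market of Example 1. It is admissible by Theorem 1 and internally bossy by Section 5.1. ◇
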